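# A polygon test for convergence of the spectral PRP method near the minimum value of a multi-well function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral PRP conjugate gradient method is known to converge under the Wolfe line search if its consecutive gradients satisfy an extra inequality. We ask which property of the objective decides convergence when that inequality is not assumed. Let $f$ be a $C^2$ function with a bounded level set above its minimum, whose global minimizers are nondegenerate with no three collinear. From the minimizers and their Hessians we compute a number $\Lambda$, a maximum over finitely many polygons. If $\Lambda<1$, every run whose values come close enough to $\min f$ has values tending to $\min f$. If $\Lambda>1$, Wolfe steps can hop between the wells forever, at levels arbitrarily close to $\min f$, with gradients bounded away from zero. Our construction of these runs needs a suitable first direction or, for the steepest descent start, a suitably placed critical point. For a family of quartics in two variables we find the exact threshold, above which failure is possible from an open set of starting points. We also obtain bounded nonconvergent runs on the trigonometric test problem.

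AMS Mathematics Subject Classification: 65K05, 90C26, 90C30.

Key words and phrases: Spectral PRP method, Wolfe line search, Multiple minimizers, Nonconvergence.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f\in C^2(\mathbb R^n)$ and $n\ge2$. Write $g_k=\nabla f(x_k)$. The spectral PRP method of Liu [1] is
$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kP_kd_{k-1}\quad(k\ge2),\tag{3}$$
$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}.\tag{4}$$
Expanding $P_k$ gives the spectral form used in [1]. The step $\alpha_k>0$ may be any solution of the Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{5}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{6}$$
where $0<\delta<\sigma<1$. The direction (3) appears earlier in Cheng [2], and that of Wan, Yang and Wang [3] simplifies to it.

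Liu proves $\liminf\|g_k\|=0$ on a bounded level set, assuming as in [3] that
$$0<g_k^Tg_{k-1}\le2\|g_k\|^2\quad\text{for all large }k.\tag{7}$$
Some hypothesis is needed, because with exact steps the method is the PRP method, which can cycle by Powell's example [4]. But (7) concerns the run and cannot be read off from $f$.

Counterexamples give little guidance on this point. Those of Powell [4], Dai [5] and Diao [6], and the vector optimization examples of Lucambio Pérez and Prudente [7], prescribe an orbit and then fit a function to it. We ask the reverse question: *given a function with several nondegenerate global minimizers, can the method fail arbitrarily close to the minimum value?*

Suppose that a level set above the minimum is bounded and no three minimizers are collinear. We show that the answer is governed by a computable number $\Lambda(f)$.

- If $\Lambda(f)<1$, such failure is impossible (Theorem 3.2).
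- If $\Lambda(f)>1$, it occurs for a suitable first direction. It also occurs with $d_1=-g_1$ after a change of $f$ away from its minimizers (Corollary 3.4). No change is needed if $f$ has a suitably placed critical point (Theorem 3.3).

The case $\Lambda(f)=1$ is left open.

The failure arises from combining the projection $P_k$ with the one-sided condition (6). In the same setting, strong Wolfe steps exclude it. Moreover, Gilbert and Nocedal [8] proved that the unprojected method with $\max\{\beta_k,0\}$, Wolfe steps and sufficient descent has $\liminf\|g_k\|=0$ on bounded level sets. In contrast, some of our bounded nonconvergent runs have $\beta_k>0$ throughout.

Our construction borrows the idea of the anti-integrable limit of Aubry and Abramovici [9], which Chen [10] applied to billiards with small scatterers. Here the scatterers are the components of a low level set.

Section 2 defines $\Lambda$, Section 3 proves both directions of the test, and Section 4 applies it to test problems.

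## 2. The algorithm and the multipliers of a polygon

**Algorithm 2.1** (the method of [1], with zero tolerance).

Step 1: Choose $x_1$ and put $k=1$.

Step 2: Stop if $g_k=0$. Otherwise form $d_k$ by (3).

Step 3: Choose any $\alpha_k>0$ satisfying (5) and (6), apply (2), increase $k$ and return to Step 2.

A *run* is an infinite sequence produced in this way. In a *warm-started run*, the first direction may be any vector with $g_1^Td_1=-\|g_1\|^2$. Every tail of a run is a warm-started run. Put
$$u_k=\frac{d_k}{\|d_k\|},\quad \omega_k=\frac{\|g_k\|^2}{\|d_k\|},\quad \ell_k=\|x_{k+1}-x_k\|,\quad t_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\quad \gamma_k=u_{k-1}^Tu_k.$$

**Lemma 2.1.** *For $k\ge2$, the recursion (3) is equivalent to*
$$g_k^Tu_k=-\omega_k,\qquad \frac{P_ku_k}{\omega_k}=(1-t_k)\frac{P_ku_{k-1}}{\omega_{k-1}},\tag{8}$$
*and it implies*
$$\frac1{\omega_k}\le\frac1{\|g_k\|}+\frac{|1-t_k|}{\omega_{k-1}}.\tag{9}$$
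*The Wolfe conditions become*
$$f(x_k)-f(x_{k+1})\ge\delta\ell_k\omega_k,\qquad g_{k+1}^Tu_k\ge-\sigma\omega_k.\tag{10}$$

*Proof.* Dividing (3) by $\|g_k\|^2$ gives
$$\frac{u_k}{\omega_k}=-\frac{g_k}{\|g_k\|^2}+(1-t_k)\frac{P_ku_{k-1}}{\omega_{k-1}}.$$
Its components along and orthogonal to $g_k$ are (8), and the triangle inequality gives (9). For (10), use $\alpha_kd_k=\ell_ku_k$. □

A *well* of $f$ is a point $z$ with $f(z)=0$, $\nabla f(z)=0$ and $H_z=\nabla^2f(z)$ positive definite. Let $B_z$ be a closed ball about $z$ on which $\nabla^2f$ is positive definite, and set
$$G_z(w)=\frac{w}{\sqrt{w^TH_z^{-1}w}}\qquad(w\ne0).$$

**Lemma 2.2.** *(i) For $0<h<\min_{\partial B_z}f$ and $w\neq0$, there is exactly one point $X_z(h,w)\in B_z$ at which $f=h$ and $\nabla f$ is a positive multiple of $w$. It depends continuously on $h$, $w$ and $f\in C^2(B_z)$.*

*(ii) As $x\to z$ with $x\ne z$,*
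$$\frac{\nabla f(x)}{\sqrt{2f(x)}}=G_z(\nabla f(x))+o(1),\qquad \frac{x-z}{\sqrt{2f(x)}}=H_z^{-1}G_z(\nabla f(x))+o(1).$$

*Proof.* The conditions in (i) characterize the maximizer of $w^Tx$ on the strictly convex body $\{x\in B_z:f(x)\le h\}$. They pass to limits, so uniqueness and compactness give continuity. Part (ii) follows from $\nabla f(x)=H_z(x-z)+o(\|x-z\|)$ and $2f=(1+o(1))\nabla f^TH_z^{-1}\nabla f$. □

A *polygon* is a periodic sequence $(z_k)_{k\in\mathbb Z}$ of wells in which no three consecutive terms are collinear. In particular, three consecutive terms are distinct. Define
$$e_k=\frac{z_{k+1}-z_k}{\|z_{k+1}-z_k\|},\qquad \Gamma_k=e_{k-1}^Te_k,\qquad p_k=e_{k-1}-\Gamma_ke_k,$$
$$G_k=G_{z_k}(p_k),\qquad \tau_k=\frac{G_k^TG_{k-1}}{\|G_k\|^2},\qquad \mu_k=\Gamma_k(1-\tau_k).\tag{11}$$
We call the $\mu_k$ the *multipliers*. They will turn out to approximate the ratios $\omega_{k-1}/\omega_k$ of a run that hops along the polygon.

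If $f$ has finitely many wells, put
$$\Lambda(f)=\max\,(\mu_1^+\cdots\mu_N^+)^{1/N},\qquad \mu^+=\max\{\mu,0\}.\tag{12}$$
The maximum is over all polygons, with $N$ the period. If there is no polygon, $\Lambda(f)=0$.

This is a finite computation. Form the directed graph whose nodes are the ordered noncollinear triples of wells, with an arc of weight $\mu_k^+$ from $(z_{k-2},z_{k-1},z_k)$ to $(z_{k-1},z_k,z_{k+1})$. Polygons are its closed walks. These decompose into simple cycles, so (12) is attained on a simple cycle.

**Lemma 2.3.** *If $z_{k-2},z_{k-1},z_k,z_{k+1}$ are coplanar, then*
$$\tau_k=\pm\Gamma_k\frac{\|G_{k-1}\|}{\|G_k\|},\qquad \mu_k=\Gamma_k\mp\Gamma_k^2\frac{\|G_{k-1}\|}{\|G_k\|}.$$
*The upper signs apply when $z_{k-2}$ and $z_{k+1}$ lie on the same side of the line $z_{k-1}z_k$, and the lower signs otherwise.*

*Proof.* For $j=k-1,k$, the vector $p_j/\|p_j\|$ is $e_j$ rotated through a right angle, in the sense opposite to the turn at $z_j$. So the cosine between $G_{k-1}$ and $G_k$ is $\Gamma_k$ if the two turns have the same sense, and $-\Gamma_k$ otherwise. □

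To describe the beginning of a run we also use *paths*. A path is a sequence $z_1,z_2,\dots$ with finitely many values and no three consecutive terms collinear, in which $z_k$ is a well for $k\ge2$. We put $G_1=0$ and use (11) for $k\ge2$. The path is *expanding* if
$$\mu_k>0\ \ (k\ge2)\qquad\text{and}\qquad\liminf_{k\to\infty}(\mu_2\cdots\mu_k)^{1/k}>1.$$

## 3. Convergence and nonconvergence

We normalize the minimum value to zero.

**Assumption (3.1).** $\min f=0$, the set $\{f\le c_0\}$ is bounded for some $c_0>0$, and every point of $Z=\{f=0\}$ is a well. (Hence $Z$ is finite.)

**Assumption (3.2).** No three distinct points of $Z$ are collinear.

The first lemma is Zoutendijk's condition [11].

**Lemma 3.1.** *Every bounded warm-started run satisfies $\sum\omega_k^2<\infty$.*

*Proof.* Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the run. By (10), $(1-\sigma)\omega_k\le(g_{k+1}-g_k)^Tu_k\le L\ell_k$. Hence $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)\omega_k^2/L$, and we sum over $k$. □

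**Theorem 3.2.** *Let Assumptions (3.1) and (3.2) hold. Suppose either that $\Lambda(f)<1$, or that all steps also satisfy the strong Wolfe condition $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. Then there is $c_*>0$, depending only on $f$, such that every warm-started run that enters $\{f\le c_*\}$ satisfies*
$$f(x_k)\to0\quad\text{and}\quad g_k\to0.$$

*Proof.* Take the balls $B_z$, $z\in Z$, disjoint, with $\nabla^2f\succeq mI$ on each for some $m>0$. By Assumption (3.2), we can make them so small that, for some $\bar\gamma<1$, the cosine $\gamma$ between two successive moves from one ball to another satisfies
$$\gamma\le-\tfrac12\ \text{ if the first and third balls coincide},\qquad|\gamma|\le\bar\gamma\ \text{ otherwise}.\tag{13}$$
Choose $c_*\le c_0$ with $\{f\le c_*\}\subset\bigcup B_z$. We will decrease $c_*$ once more in Step 4.

If $f(x_k)\to0$, then $\operatorname{dist}(x_k,Z)\to0$ and $g_k\to0$. Suppose instead that $f(x_k)\downarrow c\in(0,c_*]$. Then $\|g_k\|$ is bounded above and away from zero, and $\omega_k\to0$ by Lemma 3.1. For large $k$, let $z_k$ be the well with $x_k\in B_{z_k}$.

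*Step 1: $z_{k+1}\ne z_k$ for large $k$.* If $z_{k+1}=z_k$, strong convexity gives
$$0\ge f(x_{k+1})-f(x_k)\ge-\ell_k\omega_k+\tfrac m2\ell_k^2,$$
so $\ell_k\le2\omega_k/m$. Since $|1-t_{k+1}|\le L\ell_k/\|g_{k+1}\|$, (9) yields
$$\frac1{\omega_{k+1}}\le\frac{1+2L/m}{\|g_{k+1}\|}.$$
This is impossible for large $k$.

*Step 2: the relation between successive directions.* Put $\nu_k=g_k/\|g_k\|$ and $a_k=\nu_k^Tu_{k-1}$. By (8), $\nu_k^Tu_k\to0$, so $P_ku_k=u_k+o(1)$ is nonzero. Thus $t_k\neq1$ and
$$P_ku_{k-1}=b_kP_ku_k,\qquad\text{where}\quad (1-t_k)b_k=\frac{\omega_{k-1}}{\omega_k}>0.\tag{14}$$
The first equation shows that $b_k$ is bounded and that
$$u_{k-1}=a_k\nu_k+b_ku_k+o(1).\tag{15}$$
Taking the inner product with $u_k$, taking norms, and using (10), we obtain respectively
$$b_k=\gamma_k+o(1),\qquad a_k^2+\gamma_k^2=1+o(1),\qquad a_k\ge-o(1).\tag{16}$$

*Step 3: $z_{k+1}\ne z_{k-1}$ for large $k$.* Call $k$ a *return* if $z_{k+1}=z_{k-1}$, and suppose there are infinitely many returns. The estimates below are taken along them.

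At a large return, (13) and (16) give $b_k\le-1/3$. By (14), $t_k>1$, and so $g_{k-1}^T\nu_k>0$. Multiplying (15) by $g_{k-1}^T$ gives
$$b_k\,g_{k-1}^Tu_k=-\omega_{k-1}-a_k\,g_{k-1}^T\nu_k+o(1)\le o(1).$$
Hence $g_{k-1}^Tu_k\ge-o(1)$. The points $x_{k-1}$ and $x_{k+1}$ lie in one ball, so
$$\begin{aligned}\tfrac m2\|x_{k+1}-x_{k-1}\|^2&\le f(x_{k+1})-f(x_{k-1})-g_{k-1}^T(x_{k+1}-x_{k-1})\\&\le\ell_{k-1}\omega_{k-1}-\ell_k\,g_{k-1}^Tu_k\le o(1).\end{aligned}$$
By Step 1 the step lengths are bounded away from zero. Therefore $u_k=-u_{k-1}+o(1)$. Also $\nu_{k+1}=\nu_{k-1}+o(1)$, and together these give $a_{k+1}=o(1)$. By (16), $|\gamma_{k+1}|\to1$, so by (13) the index $k+1$ is again a return.

Thus every large $k$ is a return, and $1<t_k\le\|g_{k-1}\|/\|g_k\|$. The norms $\|g_k\|$ decrease to a positive limit, so $t_k\to1$. Now (14) gives $\omega_{k-1}/\omega_k\to0$, contradicting $\omega_k\to0$.

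*Step 4: comparison with the graph.* We now have $|\gamma_k|\le\bar\gamma$ for large $k$. Strong Wolfe steps would give $a_k\to0$, contradicting (16). This settles that case.

Suppose that $\Lambda(f)<1$. Choose $\varepsilon>0$ so that every simple cycle of the graph has product at most $1$ when each weight $\mu^+$ is replaced by $\mu^++\varepsilon$. Every finite walk decomposes into simple cycles and a walk without repeated nodes. So the products of the new weights along all walks are bounded.

By (15) and (16),
$$\nu_k=\frac{u_{k-1}-\gamma_ku_k}{\sqrt{1-\gamma_k^2}}+o(1).$$
As $c_*\to0$, the set $\{f\le c_*\}$ shrinks to $Z$. Hence the upper limits, as $k\to\infty$, of $\|u_k-e_k\|$ and $\|\nu_k-p_k/\|p_k\|\|$ have bounds that depend only on $f$ and $c_*$ and tend to zero with $c_*$. By Lemma 2.2(ii) and $f(x_k)\to c$, the same is true of $\|g_k/\sqrt{2c}-G_k\|$, and hence of $|t_k-\tau_k|$. These bounds are uniform because there are finitely many quadruples of wells.

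So if $c_*$ is small enough in terms of $f$, then (14) and (16) give $\omega_{k-1}/\omega_k\le\mu_k^++\varepsilon$ for all large $k$. Then $1/\omega_k$ is bounded, a contradiction. □

The converse rests on the next theorem, which needs neither assumption.

**Theorem 3.3.** *Let $z_1,z_2,\dots$ be an expanding path for $f\in C^2(\mathbb R^n)$, and let $\kappa>0$. The following hold for every sufficiently small $c>0$.*

*(a) There is a warm-started run $(x_k)_{k\ge2}$, satisfying (5) and (6) for all $0<\delta<\sigma<1$, with*
$$f(x_k)\to c,\qquad\inf_k\|g_k\|>0,\qquad\|x_k-z_k\|\le\kappa,\qquad|t_{k+1}-\tau_{k+1}|\le\kappa.\tag{17}$$

*(b) If $z_1$ is a critical point with $f(z_1)>0$ and nonsingular Hessian, there is a run $(x_k)_{k\ge1}$ of Algorithm 2.1 with the same properties.*

*(c) If, in addition, $n=2$ and $H_{z_2}^{-1}G_2$ is not parallel to $e_1$, such a run exists from every point of a nonempty open set.*

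*(d) For fixed $c$, these runs also exist for every function sufficiently $C^2$-close to $f$ on a fixed neighbourhood of the points $z_k$.*

*Proof.* We solve for the whole run at once by a fixed point argument.

*Step 1: constants.* Only finitely many configurations occur along the path, so each choice below is uniform in $k$.

Since the path is expanding, there are $\vartheta,q\in(0,1)$ and $M>0$ with
$$m_k:=\prod_{j=2}^k(\vartheta\mu_j)^{-1}\le Mq^k\qquad(k\ge1).$$
Choose $\eta>0$ with the following property. If $k\ge2$ and each of $\|y-G_{k-1}\|$, $\|y'-G_k\|$ and $|b-\Gamma_k|$ is at most $\eta$, then $\|y'\|\ge\eta$, and $t=y^Ty'/\|y'\|^2$ satisfies
$$|t-\tau_k|\le\kappa,\qquad(1-t)b\ge\vartheta\mu_k.\tag{18}$$
By Lemma 2.2(ii), there are $s>1$ and $0<\rho<\min_k\|p_k\|$ such that, for all small $c$,
$$\left\|\frac{\nabla f(X_{z_k}(h,w))}{\sqrt{2c}}-G_k\right\|<\eta\qquad(c\le h\le s^2c,\ \ \|w-p_k\|\le\rho).\tag{19}$$

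Next choose $\zeta\in(0,\kappa)$ with the following property. Suppose $\|x_j-z_j\|\le\zeta$ for all $j$. Let $u_j$ be the unit vector from $x_j$ to $x_{j+1}$, and let $\gamma_k=u_{k-1}^Tu_k$. Then $|b-\gamma_k|\le\zeta$ implies
$$|b-\Gamma_k|\le\eta,\qquad\|u_{k-1}-bu_k-p_k\|\le\rho,\qquad b\gamma_k<1.\tag{20}$$
The last inequality can be arranged because $|\Gamma_k|<1$.

In case (a), put $K_1=\{z_1\}$. In case (b), let $K_1$ be the closed ball of radius $\zeta$ about $z_1$, with $\zeta$ so small that $f>0$ on $K_1$. In that case, let $\Psi$ be the local inverse of $\nabla f$ with $\Psi(0)=z_1$.

Now take $c$ so small that (19) holds, the points $X_{z_k}(h,w)$ in (19) are at distance less than $\zeta$ from $z_k$, and $c+c^2<s^2c$. In case (b), also require $s^2c<\min_{K_1}f$. Prescribe the levels
$$h_k=c+c^2q^k\qquad(k\ge2).$$
A last parameter $\varepsilon>0$ will be small in terms of all these constants.

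*Step 2: the map.* Let $K$ be the set of all sequences $(x_1,(w_k,\omega_k)_{k\ge2})$ with
$$x_1\in K_1,\qquad\|w_k-p_k\|\le\rho,\qquad0\le\omega_k\le\varepsilon m_k.$$
It is convex, and compact in the product topology.

For a point of $K$, put $x_k=X_{z_k}(h_k,w_k)$ and $g_k=\nabla f(x_k)$ for $k\ge2$. Define $u_k$ and $\gamma_k$ from these points. Put $\omega_1=\varepsilon$ and, as a formal definition, $g_1=-\varepsilon u_1$. With $t_k=g_k^Tg_{k-1}/\|g_k\|^2$, set
$$b_k=\gamma_k+\frac{\omega_k\|w_k\|}{\|g_k\|},\qquad w_k'=u_{k-1}-b_ku_k,\qquad\omega_k'=\frac{\omega_{k-1}}{(1-t_k)b_k}.\tag{21}$$
Set $x_1'=z_1$ in case (a), and $x_1'=\Psi(-\varepsilon u_1)$ in case (b).

By (19), $\|g_k\|\ge\eta\sqrt{2c}$ for $k\ge2$. For small $\varepsilon$ we therefore have $|b_k-\gamma_k|\le\zeta$ for all $k$, as well as $\|g_1\|\le\eta\sqrt{2c}$ and $x_1'\in K_1$. Then (20) gives $\|w_k'-p_k\|\le\rho$, and (18) gives
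$$0\le\omega_k'\le\frac{\varepsilon m_{k-1}}{\vartheta\mu_k}=\varepsilon m_k.$$
So the primed variables define a map of $K$ into itself. Each coordinate of the image depends continuously on finitely many coordinates. By the Schauder–Tychonoff theorem, the map has a fixed point.

*Step 3: the fixed point is a run.* At the fixed point, all $\omega_k$ are positive by induction. For $k\ge2$, the gradient $g_k$ is a positive multiple of $w_k=u_{k-1}-b_ku_k$. Hence
$$g_k^Tu_k=\frac{\|g_k\|}{\|w_k\|}(\gamma_k-b_k)=-\omega_k,\qquad P_ku_{k-1}=b_kP_ku_k.$$
Together with the last equation of (21), this is (8). So the vectors $d_k=\|g_k\|^2u_k/\omega_k$ satisfy (3) for $k\ge2$, and $x_{k+1}-x_k$ is a positive multiple of $d_k$. In case (b), $\nabla f(x_1)=-\varepsilon u_1=g_1$ and $d_1=-g_1$.

By (20), $g_k^Tu_{k-1}$ is a positive multiple of $1-b_k\gamma_k>0$, which gives (6). The $\ell_k$ are uniformly bounded and $\omega_k\le\varepsilon Mq^k$. Thus, for small $\varepsilon$,
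$$f(x_k)-f(x_{k+1})=c^2(1-q)q^k\ge\ell_k\omega_k\qquad(k\ge2).$$
In case (b), we also have $f(x_1)-f(x_2)\ge\min_{K_1}f-s^2c\ge\ell_1\varepsilon$. Hence (5) holds for every $\delta<1$. The properties (17) hold by construction. This proves (a) and (b).

*Step 4: an open set of starting points.* For (c), we fix $x_1$ and let the level $h_2$ vary instead. Put $v=H_{z_2}^{-1}G_2$ and $T=[c+c^2,s^2c]$. Let $E_-$ and $E_+$ be the compact sets $\{X_{z_2}(h,w):\|w-p_2\|\le\rho\}$, with $h$ the left and the right end of $T$.

Use the coordinates $(x-z_2)/\sqrt{2c}$. By Lemma 2.2(ii), $E_-$ and $E_+$ lie arbitrarily near $v$ and $sv$ when $\rho$ and $c$ are small. Since $v$ is not parallel to $e_1$, we can choose $\rho,\zeta,c$ in Step 1 so that every line joining a point of $K_1$ to
$$y=z_2+\sqrt{2c}\,\frac{1+s}2\,v$$
strictly separates $E_-$ from $E_+$.

Brouwer's theorem, applied to $x\mapsto\Psi(-\varepsilon(y-x)/\|y-x\|)$, gives an interior point of $K_1$ whose steepest descent ray passes through $y$. Its gradient is nonzero and as small as we wish. Let $x_1$ be any point sufficiently close to it. The steepest descent line of $x_1$ still strictly separates $E_-$ from $E_+$. Let $\varphi$ be an affine function vanishing on this line and positive on $E_+$.

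Repeat Step 2 with this $x_1$ fixed and $\varepsilon=\|\nabla f(x_1)\|$. Treat $h_2\in T$ as an extra variable, and map it to the point of $T$ nearest to $h_2-\varphi(x_2)$. The map still sends its domain into itself, since (19) covers $T$.

By the signs of $\varphi$ on $E_\pm$, a fixed point cannot have $h_2$ at an end of $T$. So it has $\varphi(x_2)=0$. The unit vectors $u_1$ and $-\nabla f(x_1)/\varepsilon$ are then parallel and both close to $e_1$, hence equal. Step 3 now applies, because the decrease $h_2-h_3$ has only become larger. This proves (c).

*Step 5: perturbations.* Fix all the constants except $\varepsilon$. The bounds on the points $X_{z_k}$ and their gradients, the bound $s^2c<\min_{K_1}f$, and the separation in Step 4 are strict inequalities on compact sets. By Lemma 2.2(i), they survive a small $C^2$ perturbation of $f$. A nondegenerate critical point also survives in the interior of $K_1$. Choosing $\varepsilon$ for the perturbed function proves (d). □

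**Corollary 3.4.** *Let Assumptions (3.1) and (3.2) hold, and let $\Lambda(f)>1$. For every small $c>0$ there is a warm-started run with $f(x_k)\to c$ and $\inf\|g_k\|>0$. Algorithm 2.1 itself has such runs for a function $\hat f$ that satisfies both assumptions, has the same set $Z$, and equals $f$ outside a closed ball disjoint from $Z$.*

*Proof.* Take a polygon attaining (12). Keep $z_2,z_3,\dots$ and replace $z_1$ by $z_2-r(e_2+p_2/\|p_2\|)$, with $r>0$ chosen so that this point is not in $Z$. The vector $G_2$ is unchanged. The resulting path has $\mu_2=1/\sqrt2$ and the same later multipliers, so it is expanding and Theorem 3.3(a) applies.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ near $z_1$. Take its support in a closed ball about $z_1$ that has radius less than $1$ and misses $Z$. Now apply Theorem 3.3(b) to $\hat f=(1-\chi)f+\chi\,(1-\|x-z_1\|^2)$. □

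Thus, apart from the case $\Lambda=1$, no condition on $f$ near its minimizers can improve on $\Lambda<1$ in Theorem 3.2. Sometimes the positions of the wells alone decide the test.

**Corollary 3.5.** *(i) If $f$ has at most three wells, then $\Lambda(f)=0$.*

*(ii) Suppose a planar polygon turns alternately left and right through angles of at most $50^\circ$. Then all $\tau_k<0$, all $\mu_k>0$, and $\mu_1\cdots\mu_N>1$, whatever the Hessians at the wells.*

*Proof.* (i) Any polygon goes round a triangle. At an acute angle $\Gamma_k<0$, and Lemma 2.3 with the upper signs gives $\mu_k<0$.

(ii) Lemma 2.3 with the lower signs gives $\tau_k<0$ and
$$\mu_k\ge2\Gamma_k^{3/2}\left(\frac{\|G_{k-1}\|}{\|G_k\|}\right)^{1/2}.$$
The ratios cancel over a period, and $2(\cos50^\circ)^{3/2}>1$. □

## 4. Results for test problems

All results in this section come from exact calculation.

**A function with many wells that passes the test.** Let $f(x)=\sum_{i=1}^n(x_i^2-1)^2$. Both assumptions hold. All Hessians at the wells equal $8I$, so $|\tau_k|\le1$. Vertices of a cube satisfy $(z_k-z_{k-1})^T(z_{k+1}-z_k)\le0$, since each coordinate contributes a nonpositive term. Hence all $\mu_k\le0$, so $\Lambda(f)=0$ and Theorem 3.2 applies.

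**Quartics with an exact threshold.** For $\lambda>0$ and $(x,y)\in\mathbb R^2$, let
$$f_\lambda=\lambda^2q_1^2+q_2^2,\qquad q_1=x^2-(2-3y)^2,\qquad q_2=x^2-(3-2y)^2.$$

**Theorem 4.1.** *Let $\lambda_*\approx10.307$ be the larger root of $98\lambda^2-1095\lambda+875=0$.*

*(i) If $\lambda<\lambda_*$, every run of Algorithm 2.1 on $f_\lambda$ that reaches a sufficiently low level has $f_\lambda(x_k)\to0$ and $g_k\to0$.*

*(ii) If $\lambda>\lambda_*$, then for every small $c>0$ there is a nonempty open set of starting points from which Algorithm 2.1 has a run with $f_\lambda(x_k)\to c$ and $\inf\|g_k\|>0$. For fixed $c$, this persists under $C^2$-small perturbations of $f_\lambda$.*

*Proof.* Since $q_1-q_2=5(1-y^2)$, the level sets are bounded and the zeros are
$$A=(-1,1),\quad B=(5,-1),\quad C=(1,1),\quad D=(-5,-1).$$
They form a trapezoid with diagonals $AB$ and $CD$. At each of them $\nabla q_1$ and $\nabla q_2$ are independent, so both assumptions hold.

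Consider a polygon whose multipliers are all positive. It must visit $B$ or $D$, and every turn at these two points has $\Gamma_k<0$. By Lemma 2.3, the edge leading to such a turn must separate $z_{k-2}$ from $z_{k+1}$, so it is a diagonal. In particular, the side $BD$ is never used. Hence $B$ occurs only in the block $D,A,B,C$, and $D$ only in the block $B,C,D,A$. The polygon is therefore $A,B,C,D$ repeated.

At a well, let $Q$ be the matrix with rows $\lambda\nabla q_1^T$ and $\nabla q_2^T$. Then $H=2Q^TQ$, so $QH^{-1}Q^T=I/2$. Consequently
$$G_z(\pm\nabla q_1)=\pm\sqrt2\lambda\nabla q_1,\qquad G_z(\pm\nabla q_2)=\pm\sqrt2\,\nabla q_2.$$
This gives Table 1.

Table 1: Data of the polygon $A,B,C,D$

| Vertex | Outgoing direction | $G_k/\sqrt2$ | $\Gamma_k$ | $\tau_k$ |
|---|---|---|---|---|
| $A$ | $(3,-1)$ | $\lambda(2,6)$ | $1/\sqrt2$ | $5/(2\lambda)$ |
| $B$ | $(-2,1)$ | $(10,20)$ | $-7/\sqrt{50}$ | $7\lambda/25$ |
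| $C$ | $(-3,-1)$ | $\lambda(-2,6)$ | $1/\sqrt2$ | $5/(2\lambda)$ |
| $D$ | $(2,1)$ | $(-10,20)$ | $-7/\sqrt{50}$ | $7\lambda/25$ |

It follows that
$$\Lambda(f_\lambda)^2=\frac7{10}\Big(1-\frac5{2\lambda}\Big)^+\Big(\frac{7\lambda}{25}-1\Big)^+.$$
This is less than $1$ for $\lambda<\lambda_*$ and greater than $1$ for $\lambda>\lambda_*$. Theorem 3.2 gives (i).

For (ii), put $\psi=\lambda^2q_1+q_2$. Where $x\ne0$, the pair $(\psi,y)$ is a local coordinate system, and
$$f_\lambda=\frac{\psi^2+25\lambda^2(1-y^2)^2}{1+\lambda^2}.$$
So the point
$$z_1=\Big(-\sqrt{(4\lambda^2+9)/(\lambda^2+1)},\ 0\Big),$$
at which $\psi=y=0$, is a nondegenerate saddle with $f_\lambda(z_1)>0$.

We have $A-z_1=(a,1)$ with $1<a<2$. This vector has positive inner product with both $(3,-1)$ and $(1,3)$. Hence the path $z_1,A,B,C,D,A,\dots$ has $\mu_2>0$, and its $G_2$ is the vector listed for $A$ in Table 1. It is therefore expanding.

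Finally, $H_A^{-1}G_2$ is orthogonal to $\nabla q_2(A)=(-2,4)$. It is thus parallel to $(2,1)$, and not to $(a,1)$. Theorem 3.3(b)–(d) gives (ii). □

**The trigonometric problem.** One of the benchmarks in [1] is the problem TRIG of [12]:
$$f=\sum_{i=1}^nr_i^2,\qquad r_i=n-\sum_{j=1}^n\cos x_j+i(1-\cos x_i)-\sin x_i.$$

**Proposition 4.2.** *For every $n\ge2$, Algorithm 2.1 has a bounded run on TRIG with $\inf\|g_k\|>0$ and $\beta_k>0$ for all $k\ge2$.*

*Proof.* At the points of $2\pi\mathbb Z^n$, the residuals vanish and have Jacobian $-I$. So these points are wells. In the first coordinate plane, take $2\pi$ times the edges
$$(1,0),\ (1,1),\ (2,1),\ (1,3),\ (1,2),\ (-1,3),$$
followed by their rotations through $90^\circ$, $180^\circ$ and $270^\circ$. The 24 edges sum to zero. The turns alternate between $45^\circ$ to the left and less than $19^\circ$ to the right, so Corollary 3.5(ii) applies.

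To start the run we need a nondegenerate critical point. Write $x_j=\pi+\xi_j$ with $\xi\in[0,\pi/4]^n$, and let $S=\sum r_i$. On this box $r_i>n+1$, and
$$\tfrac12\partial_jf=r_j\cos\xi_j-(S+jr_j)\sin\xi_j.$$
This is positive for $\xi_j=0$ and negative for $\xi_j=\pi/4$. So $f$ attains its maximum over the box at an interior point $\bar x$, where $\tan\xi_j=r_j/(S+jr_j)$. In particular, $\tan\xi_j<1/j$ and $\sum\tan\xi_j<1$.

At $\bar x$ we have $\frac12\nabla^2f=J^TJ-\operatorname{diag}(D_j)$, where
$$J=\operatorname{diag}(\cos\xi_j-j\sin\xi_j)-(1,\dots,1)^T(\sin\xi_1,\dots,\sin\xi_n),$$
$$D_j=(S+jr_j)\cos\xi_j+r_j\sin\xi_j=\sqrt{(S+jr_j)^2+r_j^2}>n(n+1).$$
Since $\|J\|^2\le(1+\sqrt n)^2\le n(n+1)$, the Hessian is negative definite.

Let $z_2$ be the end of the first edge of the polygon, let $z_3,z_4,\dots$ follow the polygon, and put $z_1=\bar x-2\pi N(1,0,\dots,0)$ with $N$ an integer. As $N\to\infty$, the vector $e_1$ tends to the direction of that first edge. So for large $N$ the path is expanding, with $\tau_2=0$ and $\tau_k<0$ for $k\ge3$. Theorem 3.3(b) with $\kappa<1$ gives a bounded run with $\inf\|g_k\|>0$ and all $t_k<1$, that is, all $\beta_k>0$. □

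**Remark 4.1.** Add to TRIG a smooth coercive function that vanishes on an open ball containing this run. The level sets become bounded and the run is unchanged. So, under (5) and (6), replacing $\beta_k$ by $\max\{\beta_k,0\}$ does not make the direction (3) globally convergent.

**Remark 4.2.** The nonconvergent runs above take long Wolfe steps across the barriers between wells. A particular line search code need not select such steps, so these results do not conflict with the successful computations reported in [1].
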